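# How Much Can Killing Relieve Oversmoothing? Sharp Rates from Graph Packings and Sliding Puzzles

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a killing term to graph diffusion has been proposed as a remedy for oversmoothing, with the design of the killing rate left open. We determine the best that any design can achieve, allowing the rate to depend on the node, the depth and the features. The input is assumed to span a positive vector. The number of feature directions that killing can preserve forever is exactly the independence number of the graph, or the rank of the input if that is smaller. For rates bounded by $K$, the slowest possible relative decay rate of the $k$-th singular value of the features is $(\beta_k/(k-1)+o(1))K^{1-\Delta_k}$ as $K\to\infty$. Here $\Delta_k$ is the largest separation of $k$ nodes and $\beta_k$ is an explicit constant. The formula holds whenever the sliding puzzle with $k$ tokens is solvable on the graph. This includes every connected $n$-node graph other than a cycle with $k<n-\operatorname{diam}$. Our asymptotically optimal designs repeatedly solve this puzzle, and they can beat all depth-independent designs by an unbounded factor.

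## 1 Introduction

Diffusion-based graph neural networks (GNNs) evolve node features by $\dot H=(A-I)H$, where $A$ is an attention matrix [2]. Zhao et al. [1] trace their oversmoothing to the ergodicity of the generator and propose adding a term that breaks it. Their basic example is a *killing term*, which removes the underlying random walk at a node-dependent rate. They observe that a constant rate only speeds up the decay of Dirichlet energy, and leave the design of feature-dependent rates to future work [1, Secs. 5.3 and 7.4].

We study all such designs at once: **how many feature directions can killing keep alive, and for how long?** Uniform killing merely rescales $H$, so we measure the $k$-th direction by the ratio of singular values $\sigma_k(H)/\sigma_1(H)$. The design problem then becomes the minimization of a gap between Lyapunov exponents over all time-dependent potentials.

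Our contributions are the following.

1. We show that no killing, however strong, preserves more directions than the independence number $\alpha(\mathcal G)$.
2. We find the optimal collapse rates under a large budget $K$, including the leading constants. For the $k$-dimensional volume the result holds on every connected graph. For the $k$-th singular value it holds whenever the sliding puzzle is solvable.
3. For a budget $K(t)$ that grows with depth, we prove that $k$ directions can be kept forever if and only if $\int K(t)^{1-\Delta_k}dt<\infty$.
4. We give graphs on which depth-dependent killing beats every fixed killing rate by a factor of at least $\alpha(\mathcal G)/2$.

### 1.1 Related Work

**Oversmoothing and rank collapse.** Exponential oversmoothing is known for convolutional and attention-based GNNs [3, 4], and [8] gives a recent continuous-time treatment. We follow [5, 6] in measuring it through rank. Layer normalization, which also rescales nodes, admits equilibria of many ranks for suitable value matrices [7]. These works analyze given architectures and do not optimize over node-wise rescalings.

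**Positive linear systems.** For bounded killing, collapse to rank one follows from Birkhoff's contraction theorem [9]; see [10] for explicit estimates on sparse graphs. The closest earlier bound that is uniform in the potential comes from filtering theory [11, 12, 13]: the second direction decays at rate at least $2\min_{u\ne v}\sqrt{a(u,v)a(v,u)}$. This bound is zero unless the graph is complete. It is the case $k=2$, $\alpha(\mathcal G)=1$ of our Theorem 10. We combine the conditioned process used in [12] with the exchange argument of Karlin and McGregor [14].

**Wells and control.** The time scale $K^{m-1}$ for fixed wells at distance $m$ appears in the work of Lin, Lippner and Yau on quantum tunneling [15]. Proposition 7 is a diffusive version of that reduction. The new point is that no time-dependent potential improves on this scale, and that the optimal constant can be found. Our construction also borrows three ideas from quantum control: conjugating a short evolution by strong potentials [16], permuting modes by moving a potential [17], and averaging a generator over a group [18]. The puzzle theory is due to Wilson [19] and to Kornhauser, Miller and Spirakis [20].

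### 1.2 Organization

Sec. 2 defines the problem and Sec. 3 states the answer. Sec. 4 constructs good killing rates by operator methods. Sec. 5 proves their optimality by a probabilistic argument. Sec. 6 compares them with fixed rates. Proofs are in the appendices.

## 2 Background

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ nodes and independence number $\alpha(\mathcal G)$. The attention matrix $A=(a(u,v))$ is row-stochastic, and for $u\neq v$ we have $a(u,v)>0$ exactly when $uv\in\mathcal E$. Diagonal entries may be positive, and $A$ need not be symmetric or reversible.

We write $E_{uv}$ for matrix units, $E_S=\sum_{u\in S}E_{uu}$, and $B\oplus0$ for an $S\times S$ matrix extended by zeros. Unmarked norms are Euclidean or spectral. The exterior power $\Lambda^jB$ is the matrix of $j\times j$ minors of $B$, and $\|\Lambda^jB\|=\sigma_1(B)\cdots\sigma_j(B)$.

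**Killed graph diffusion.** A *schedule* is a measurable, locally bounded function $c:\mathcal V\times[0,\infty)\to[0,\infty)$. It has *budget* $K\in(0,\infty]$ if $c\le K$. The features solve

$$\dot H(t)=\big(A-I-\operatorname{diag}c(\cdot,t)\big)H(t),\qquad H(0)=X\in\mathbb R^{n\times d}.\tag{1}$$

Thus $H(t)=P_tX$, where the *propagator* $P_t$ is invertible and substochastic. A rule $c(H(t))$ produces a schedule along each trajectory, so bounds valid for all schedules cover all such rules. Adding a constant to $c$ only multiplies $P_t$ by a positive scalar.

**Input.** Throughout, $2\le k\le\operatorname{rank}X$, and the column span of $X$ contains a strictly positive vector. The latter holds for non-negative features without a zero row, for features with a nonzero constant channel, and for $X=I$. Some such assumption is needed: if $A=\frac1n\mathbf 1\mathbf 1^\top$, $c=0$ and $\mathbf 1^\top X=0$, then $H(t)=e^{-t}X$.

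**Definition 1 (Optimal collapse rates).** Let $\sigma_j(t)=\sigma_j(H(t))$ and $\operatorname{Vol}_k(t)=\prod_{j=2}^k\big(\sigma_j(t)/\sigma_1(t)\big)$. Taking infima over schedules with budget $K$, set

$$\gamma_k(K)=\inf_c\liminf_{t\to\infty}\frac1t\log\frac{\sigma_1(t)}{\sigma_k(t)},\qquad \Gamma_k(K)=\inf_c\liminf_{t\to\infty}\frac1t\log\frac1{\operatorname{Vol}_k(t)}.$$

The ordering of singular values gives

$$(\sigma_k/\sigma_1)^{k-1}\le\operatorname{Vol}_k\le\sigma_k/\sigma_1,\qquad\text{hence}\qquad \frac{\Gamma_k}{k-1}\le\gamma_k\le\Gamma_k.\tag{2}$$

## 3 Optimal Rates of Killed Graph Diffusion

### 3.1 Packings and Puzzles

The *separation* $\operatorname{sep}(S)$ of a set of nodes is the least distance between two of its members. For a set $S$ of separation $m$, define

$$b(S)=\inf_{\psi\in(0,\infty)^S}\ \sum_{u,v\in S,\ u\ne v}(A^m)_{uv}\frac{\psi(v)}{\psi(u)}.\tag{3}$$

This is a matrix balancing problem in the sense of Osborne [22], and only pairs at distance exactly $m$ contribute. By the AM–GM inequality,

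$$b(S)\ge\sum_{u\ne v}\sqrt{(A^m)_{uv}(A^m)_{vu}}>0.$$

The first inequality is an equality if $|S|=2$. It is also an equality if $A$ is reversible with respect to a measure $\mu$, as $\psi=\mu^{-1/2}$ shows. Put

$$\Delta_k=\max_{|S|=k}\operatorname{sep}(S),\qquad \beta_k=\min\{b(S):|S|=k,\ \operatorname{sep}(S)=\Delta_k\}.$$

Then $\Delta_2=\operatorname{diam}\mathcal G$, and $\Delta_k=1$ exactly when $k>\alpha(\mathcal G)$.

Now place $k$ labeled tokens on distinct nodes. A *slide* moves one token to an adjacent empty node. We call $\mathcal G$ *$k$-solvable* if slides can turn any placement into any other. An *$h$-isthmus* is a path on $h$ nodes whose complement splits into two nonempty parts such that every path between the parts traverses the whole isthmus.

**Theorem 2 ([20]; see [21, Theorem B]).** *Suppose $\mathcal G$ is not a cycle and $k\le n-2$. Then $\mathcal G$ is $k$-solvable if and only if it has no $(n-k)$-isthmus.*

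An $h$-isthmus contains a cut vertex and forces $\operatorname{diam}\mathcal G>h$. So a graph other than a cycle is $k$-solvable if $k<n-\operatorname{diam}\mathcal G$, or if it is 2-connected and $k\le n-2$.

### 3.2 Main Results

**Theorem 3 (Optimal killing).** *Fix $A$, $X$ and $k$.*

*(i) As $K\to\infty$,*
$$\Gamma_k(K)=(\beta_k+o(1))\,K^{1-\Delta_k}.$$

*(ii) If $k=2$ or $\mathcal G$ is $k$-solvable, then as $K\to\infty$,*
$$\gamma_k(K)=\Big(\frac{\beta_k}{k-1}+o(1)\Big)K^{1-\Delta_k}.$$

*(iii) If $k>\alpha(\mathcal G)$, then $\Gamma_k(\infty)=\beta_k$. If the hypothesis of (ii) also holds, then $\gamma_k(\infty)=\beta_k/(k-1)$.*

**Theorem 4 (Survival criterion).** *Let $K:[0,\infty)\to(0,\infty)$ be nondecreasing, and consider schedules with $c(\cdot,t)\le K(t)$. If*
$$\int_0^\infty K(t)^{1-\Delta_k}\,dt<\infty,$$
*then one of them has $\inf_t\sigma_k(t)/\sigma_1(t)>0$. Otherwise all of them have $\sigma_k(t)/\sigma_1(t)\to0$.*

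Consequently, unrestricted killing can preserve exactly $\min\{\alpha(\mathcal G),\operatorname{rank}X\}$ directions. Under the budget $K(t)=(1+t)^p$ with $p>0$, the number $\alpha(\mathcal G)$ is replaced by the size of the largest set of nodes with pairwise distances greater than $1+1/p$.

## 4 Operator View for Optimal Killing

This section proves the upper bounds. We store $k$ features on well-separated nodes, where they leak into each other slowly. We then keep permuting them, so that the leakage is shared equally among all pairs.

### 4.1 Free Operators

Call a matrix *free* if it is a limit of propagators of real-valued, piecewise constant rates whose durations tend to zero. The free matrices form a closed semigroup $\mathcal F$. After shifting the rates by constants, every free matrix is a limit, as $K\to\infty$, of positive multiples of propagators with budget $K$.

**Proposition 5.**

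*(i) $\mathcal F$ contains all non-negative diagonal matrices, and $I+sE_{wu}$ for all $wu\in\mathcal E$ and $s>0$.*

*(ii) If $\mathcal G$ is $k$-solvable and $|S|=k$, then $\Pi\oplus0\in\mathcal F$ for every permutation matrix $\Pi$ on $S$.*

*(iii) For any $K,T>0$, no nonzero polynomial in the matrix entries vanishes on all propagators with budget $K$ and duration $T$.*

Part (iii) lets us put any input in general position. It is therefore enough to design a single period.

**Proposition 6.** *Let $M$ be the propagator of a schedule on $[0,\tau]$ with finite budget $K$, and order its eigenvalues so that $|z_1|\ge\dots\ge|z_n|$. There is a schedule with budget $K$, repeating the given one after depth $1$, such that*
$$\lim_{t\to\infty}t^{-1}\log\sigma_j(t)=\tau^{-1}\log|z_j|\qquad\text{for all }j\le k.$$

### 4.2 Holding Features

Let $\operatorname{sep}(S)=m$ and $\psi\in(0,\infty)^S$. Let $L$ be the $S\times S$ matrix with off-diagonal entries $(A^m)_{uv}$ and with the diagonal determined by $L\psi=0$. Strong killing outside $S$ reduces the dynamics to $L$ on a slow time scale.

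**Proposition 7.** *For all large $K$ there is $c^K\in[0,K]^{\mathcal V}$ such that, for every fixed $\eta>0$ and uniformly in $0\le t\le\eta K^{m-1}$,*
$$e^{t(A-\operatorname{diag}c^K)}=\big(e^{tK^{1-m}L}\oplus0\big)+O\big(K^{-1}+e^{-(K-1)t}\big).$$

### 4.3 Shuffling Features

The trace of $-L$ is the sum in (3). Holding therefore achieves the claimed volume rate, but the loss may fall mostly on one direction. Alternating holding with free permutations replaces $L$, up to a diagonal similarity, by its average over the symmetric group. That average has $k-1$ equal nonzero eigenvalues.

**Theorem 8.** *We have $\limsup_{K\to\infty}K^{\Delta_k-1}\Gamma_k(K)\le\beta_k$. If $\mathcal G$ is $k$-solvable, then also $\limsup_{K\to\infty}K^{\Delta_k-1}\gamma_k(K)\le\beta_k/(k-1)$.*

## 5 Probability View for Optimal Killing

This section proves the lower bounds. The volume is bounded by the probability that $k$ surviving walkers avoid each other, and no schedule can keep them apart for long.

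### 5.1 The Killing Process Conditioned to Survive

Fix a schedule and a depth $T$. For $0\le s\le T$ put

$$q(u,s)=1-a(u,u)+c(u,T-s),\qquad \phi_s=P_{T-s}\mathbf 1>0.$$

Consider the walk with generator $A-I$, killed at rate $c(u,T-s)$ at time $s$. By the Feynman–Kac formula, $\phi_s(u)$ is its probability of surviving until $T$ when started from $u$ at time $s$.

Conditioning on survival gives a Markov process $\xi$, which we call the *survivor*. Its jump rates are $a(u,v)\phi_s(v)/\phi_s(u)$. Given $\xi_s=u_0$, a path on $[s,t]$ visiting $u_0,\dots,u_m$ has the following density in its jump times:

$$\frac{\phi_t(u_m)}{\phi_s(u_0)}\prod_{i=1}^ma(u_{i-1},u_i)\,\exp\Big(-\int_s^tq(\xi_r,r)\,dr\Big).\tag{4}$$

Run $k$ independent survivors from distinct nodes. A *collision* occurs when two of them occupy the same node. Let $p_k(T)$ be the maximum, over starting nodes, of the probability of no collision in $[0,T]$.

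**Proposition 9.** *$\operatorname{Vol}_k(T)\le C_X\,p_k(T)$, where $C_X$ depends only on $X$ and $k$.*

### 5.2 Unlimited Killing

If $k>\alpha(\mathcal G)$, then before the first collision some two survivors are always adjacent. A schedule can lower the jump rate along an edge only by raising the rate in the opposite direction.

**Theorem 10.** *If $k>\alpha(\mathcal G)$, every schedule satisfies $\operatorname{Vol}_k(T)\le C_Xe^{-\beta_kT}$ for all $T\ge0$.*

### 5.3 Killing with a Budget

If $k\le\alpha(\mathcal G)$, a collision may need several jumps, and the schedule can change on the same time scale as these jumps. We get around this by comparing, in each short time slot, the probability of a collision with the probability that nobody moves. The comparison holds for every schedule. A separate estimate shows that nobody moves in most slots.

**Theorem 11.** *Let $k\le\alpha(\mathcal G)$. There are constants $K_0,C_0$, depending only on $A$ and $k$, with the following property. If $c\le K_i$ on $[i-1,i]$ for numbers $K_i\ge K_0$, then*
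$$\operatorname{Vol}_k(T)\le C_X\exp\Big(-\beta_k\sum_{i=1}^{\lfloor T\rfloor}\Big(1-\frac{C_0}{\sqrt{\log K_i}}\Big)K_i^{1-\Delta_k}\Big).$$

**Nonlinear attention.** The proofs of Theorems 10 and 11 use only stochasticity and lower bounds on the edge weights. They therefore apply to time-dependent attention with $a_t(u,v)\ge\underline a(u,v)>0$ on edges, with $\beta_k$ computed from $\underline a$. Softmax attention with a continuous score function has such a lower bound, independent of the schedule, because $\max_{u,j}|H_{uj}(t)|$ is nonincreasing. So the ceiling $\alpha(\mathcal G)$ and the negative half of Theorem 4 also hold for the nonlinear model of [1].

## 6 Connections and Examples

### 6.1 Fixed Killing Rates

The killing process in [1, Sec. 5.3] has a depth-independent rate. Such rates obey a stronger bound, with no factor $1/(k-1)$. It is an analogue, for arbitrary potentials, of the bound on the number of small Laplacian eigenvalues by the domination number [23].

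**Proposition 12.** *Let $A$ be reversible and $k>\alpha(\mathcal G)$. If $c(u,t)$ does not depend on $t$ for large $t$, then*
$$\liminf_{t\to\infty}\frac1t\log\frac{\sigma_1(t)}{\sigma_k(t)}\ge a_*:=\min_{uv\in\mathcal E}\sqrt{a(u,v)a(v,u)}.$$

### 6.2 An Unbounded Gain from Shuffling

Let $m\ge2$. On $\mathbb Z/(3m+2)\mathbb Z$, join nodes that differ by $\pm1$ or $\pm2$, and give every edge weight $1/4$. This graph is 2-connected, is not a cycle, and has $\alpha=m$. The set $\{0,3,\dots,3m\}$ spans exactly one edge, so $\beta_{m+1}=1/2$. Theorem 3 gives

$$\gamma_{m+1}(\infty)=\frac1{2m}.$$

By Proposition 12, every fixed killing rate has collapse rate at least $1/4$.

### 6.3 The Hypothesis of Theorem 3(ii) Cannot Be Dropped

Let $A$ be the simple random walk on a regular bipartite graph with $n\ge4$. Take $X=I$ and $k=n$, so that no token can move. Then $\beta_n/(n-1)=n/(n-1)<2$. We show that nevertheless $\gamma_n(\infty)\ge2$.

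Let $\bar c(t)$ be the mean of $c(\cdot,t)$ and let $x=P_t\mathbf 1$. By AM–GM, the mean of $\log x_u$ has derivative at least $-\bar c$. Hence $\sigma_1(t)\ge\exp(-\int_0^t\bar c)$.

Let $\Sigma$ be the diagonal sign matrix of the bipartition. Then $y=\Sigma P_t^{-\top}\Sigma\mathbf 1$ solves $\dot y=(A+I+\operatorname{diag}c)y$. The same argument gives $1/\sigma_n(t)\ge\exp(2t+\int_0^t\bar c)$. Thus $\sigma_1(t)/\sigma_n(t)\ge e^{2t}$.

## 7 Conclusions and Limitations

What killing can do against oversmoothing is determined by how well nodes can be packed in the graph. The packing distance $\Delta_k$ sets the exponent of the budget, the geodesics between packed nodes set the constant, and the independence number is an absolute ceiling.

On graphs that are not $k$-solvable, we determine $\gamma_k$ for $k\ge3$ only up to the factor $k-1$ in (2). The asymptotics are for a fixed graph, and the shuffling schedules are not intended as practical architectures. For nonlinear attention we prove only the lower bounds. Finally, the results concern continuous depth with one killing rate per node. They do not cover channel-dependent rates, source terms, or the non-diagonal ergodicity-breaking terms tested in [1].

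## A Proofs for Sec. 4

Throughout the appendices we write $\Delta=\Delta_k$.

### A.1 Proof of Proposition 5

(i) For $g\in\mathbb R^{\mathcal V}$, the rate $-g/\delta$ applied for time $\delta$ has propagator $e^{\delta(A-I)+\operatorname{diag}g}$. This tends to $e^{\operatorname{diag}g}$ as $\delta\to0$. Taking closures gives all non-negative diagonal matrices.

Next let $\Theta$ be diagonal with entry $r$ at $w$, entry $1/r$ at $u$, and $1$ elsewhere. Put $\delta=s/(a(w,u)r^2)$. As $r\to\infty$,

$$\Theta e^{\delta(A-I)}\Theta^{-1}=\exp\big(sE_{wu}+O(1/r)\big)\to I+sE_{wu}.$$

The left side is a limit of propagators with durations tending to $\delta$, and $\delta\to0$. So $I+sE_{wu}$ is free.

(ii) For a placement $x=(x_1,\dots,x_k)$, let $Y_x$ be the matrix with columns $e_{x_1},\dots,e_{x_k}$. If $y$ results from sliding a token from $u$ to the empty node $w$, then

$$(I-E_{uu})(I+E_{wu})Y_x=Y_y,$$

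and both factors are free. By solvability, for any two enumerations $x,y$ of $S$ there is $F\in\mathcal F$ with $FY_x=Y_y$. Hence $Y_yY_x^\top=FE_S$ is free. These are exactly the matrices $\Pi\oplus0$.

(iii) Suppose $p$ vanishes on all these propagators. Fix a partition of $[0,T]$ into intervals, and consider rates that are constant on each interval. The value of $p$ is real analytic in the rates and vanishes on an open set, so it vanishes for all real rates. Taking limits gives $p(e^{T(A-I)}F)=0$ for all $F\in\mathcal F$.

Take $F$ to be a product of matrices from (i). The identity is polynomial in their parameters, so it persists for all real parameters. Such products include every invertible matrix. Indeed, for distinct $x,y,z$ the group commutator of $I+sE_{xy}$ and $I+E_{yz}$ is $I+sE_{xz}$, so connectedness of $\mathcal G$ yields all elementary matrices. Hence $p=0$. ∎

### A.2 Proof of Proposition 6

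For $j\le k$, let $\ell_j$ be a complex left eigenvector of $\Lambda^jM$ for the eigenvalue $z_1\cdots z_j$. Since $\operatorname{rank}X\ge j$, a suitable matrix $R$ sends $j$ independent columns of $X$ to any $j$ coordinate vectors. So $R\mapsto\ell_j\Lambda^j(RX)$ is a nonzero polynomial map.

Apply Proposition 5(iii) to a product of one nonzero component of each of these maps. This gives a propagator $R$ with budget $K$ and duration $1$ such that $\ell_j\Lambda^j(RX)\ne0$ for all $j\le k$.

Use this schedule first and then repeat the period, so that $H(1+i\tau)=M^iRX$. For constants $C,C'>0$,

$$C'|z_1\cdots z_j|^i\le\|\Lambda^j(M^iRX)\|\le C\|(\Lambda^jM)^i\|.$$

By Gelfand's formula, the middle term has exponential rate $\log|z_1\cdots z_j|$ in $i$. Dividing consecutive exterior powers proves the claim at the times $1+i\tau$. Between these times, the singular values change by bounded factors. ∎

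### A.3 Proof of Proposition 7

Let $U=\mathcal V\setminus S$ and $\varepsilon=K^{1-m}$. If $U$ is empty, omit the terms involving it. Define

$$Z=A_{SU}(KI-A_{UU})^{-1},\qquad B=A_{SS}+ZA_{US}=A_{SS}+\sum_{j\ge2}K^{1-j}A_{SU}A_{UU}^{j-2}A_{US}.$$

Note that $\|Z\|_\infty\le1/(K-1)$. There is no walk of length less than $m$ between distinct $u,v\in S$, and every such walk of length $m$ has its interior in $U$. Thus $B_{uv}=\varepsilon\big((A^m)_{uv}+O(1/K)\big)$.

Set $c^K=K$ on $U$ and $c^K(u)=(B\psi)(u)/\psi(u)$ on $S$. The latter values are non-negative and bounded, so $c^K\le K$ for large $K$. The matrix $L_K=(B-\operatorname{diag}c^K_S)/\varepsilon$ annihilates $\psi$, and its off-diagonal entries are within $O(1/K)$ of those of $L$. Hence $L_K=L+O(1/K)$.

Let $\dot x=(A-\operatorname{diag}c^K)x$ with $\|x(0)\|_\infty\le1$, and put $f(t)=\sup_{s\le t}\|x_S(s)\|_\infty$. Variation of constants gives

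$$\|x_U(t)\|_\infty\le e^{-(K-1)t}+\frac{f(t)}{K-1}.\tag{5}$$

Direct differentiation gives $\frac d{dt}(x_S+Zx_U)=\varepsilon L_Kx_S$, so

$$x_S(t)=x_S(0)+\varepsilon\int_0^tL_Kx_S(s)\,ds+Z\big(x_U(0)-x_U(t)\big).\tag{6}$$

For $K\ge3$, (5) and (6) imply $f(t)\le2+f(t)/4+C\varepsilon\int_0^tf$. By Grönwall's inequality, $f(\eta/\varepsilon)=O(1)$. On $[0,\eta/\varepsilon]$, (6) now becomes

$$x_S(t)=x_S(0)+\varepsilon\int_0^tLx_S(s)\,ds+O(1/K).$$

A second application of Grönwall's inequality gives $x_S(t)=e^{\varepsilon tL}x_S(0)+O(1/K)$. Together with (5), this is the claim. ∎

### A.4 Proof of Theorem 8

Fix $\delta>0$ and a set $S$ attaining $\beta_k$. Choose $\psi$ so that the sum in (3) has value $\beta'\le\beta_k+\delta$. Put $\Psi=\operatorname{diag}\psi$ and $\tilde L=\Psi^{-1}L\Psi$. Then $\tilde L$ is a Markov generator whose off-diagonal entries sum to $\beta'$.

**Volume.** Apply $c^K$ for time $K^{\Delta-1}$. By Proposition 7, positive multiples of the propagators converge to $e^L\oplus0$. The matrix $e^L$ has spectral radius $1$ and determinant $e^{-\beta'}$. By continuity of eigenvalues, $\sum_{j\le k}\log|z_1/z_j|\to\beta'$. Proposition 6 gives $\Gamma_k(K)\le(\beta'+o(1))K^{1-\Delta}$.

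**The $k$-th singular value.** For $\eta>0$, form the following product over all permutation matrices on $S$, in any fixed order:

$$M(\eta)=\prod_\Pi(\Pi\Psi^{-1})\,e^{\eta L}\,(\Psi\Pi^{-1})=I+\eta\sum_\Pi\Pi\tilde L\Pi^{-1}+O(\eta^2).$$

The sum has zero row sums and equal off-diagonal entries. Therefore

$$\frac1{k!}\sum_\Pi\Pi\tilde L\Pi^{-1}=\frac{\beta'}{k(k-1)}\big(\mathbf 1\mathbf 1^\top-kI\big).$$

This matrix has the eigenvalue $0$ once and $-\beta'/(k-1)$ with multiplicity $k-1$. So we may fix $\eta$ small enough that the eigenvalues of $M(\eta)$ satisfy

$$\log|z_1/z_k|<\eta\,k!\Big(\frac{\beta'}{k-1}+\delta\Big).\tag{7}$$

By Proposition 5, the matrices $\Pi\Psi^{-1}\oplus0$ and $\Psi\Pi^{-1}\oplus0$ are free. By Proposition 7, applying $c^K$ for time $\eta K^{\Delta-1}$ yields $e^{\eta L}\oplus0$ in the limit, up to a positive scalar.

Concatenating these pieces gives schedules with budget $K$ and duration at least $\eta\,k!\,K^{\Delta-1}$, whose rescaled propagators tend to $M(\eta)\oplus0$. For large $K$, their eigenvalues satisfy (7). Proposition 6 then gives

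$$\gamma_k(K)\le\Big(\frac{\beta'}{k-1}+\delta\Big)K^{1-\Delta}.$$

Letting $\delta\to0$ proves both claims. ∎

## B Proofs for Sec. 5

### B.1 Proof of Proposition 9

The transition matrix of the survivor over $[0,T]$ is $\hat P=(\operatorname{diag}\phi_0)^{-1}P_T$. Start the survivors from $S=\{u_1,\dots,u_k\}$, and let $S'=\{v_1,\dots,v_k\}$. By independence,

$$\det\hat P_{S,S'}=\sum_\pi\operatorname{sgn}(\pi)\,\mathbb P\big(\xi^i_T=v_{\pi(i)}\text{ for all }i\big).$$

Almost surely no two jumps are simultaneous, so the first collision involves a unique pair. Exchange the futures of that pair. By the strong Markov property this preserves the law, and it reverses the sign of $\pi$. The colliding trajectories therefore cancel, as in [14]. It follows that $\sum_{S'}|\det\hat P_{S,S'}|\le p_k(T)$, and so $\|\Lambda^k\hat P\|\le\binom nk^{1/2}p_k(T)$. Consequently,

$$\sigma_1(T)\cdots\sigma_k(T)\le\binom nk^{1/2}\|\phi_0\|_\infty^k\,\|X\|^k\,p_k(T).$$

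Choose $w$ with $Xw\ge\mathbf 1$ entrywise. Then $H(T)w\ge P_T\mathbf 1=\phi_0$, so $\sigma_1(T)\ge\|\phi_0\|_\infty/\|w\|$. The claim follows with $C_X=\binom nk^{1/2}(\|X\|\|w\|)^k$. ∎

### B.2 Proof of Theorem 10

Before the first collision, the survivors occupy a $k$-set $S$, and $\operatorname{sep}(S)=1$ because $k>\alpha(\mathcal G)$. The collision rate at time $s$ is

$$\sum_{u,v\in S,\ u\ne v}a(u,v)\frac{\phi_s(v)}{\phi_s(u)}\ge b(S)\ge\beta_k.$$

Thus $p_k(T)\le e^{-\beta_kT}$, and Proposition 9 applies. ∎

### B.3 Proof of Theorem 11

Consider a window of survivor time of length $1$ on which the killing rate is at most $K$. On this window, $0\le q\le\kappa:=K+1$. Start the survivors at distinct nodes at the beginning of the window, and let $\rho$ be the probability of a collision in it. We show that, for $K\ge K_0$,

$$\rho\ge\beta_k\Big(1-\frac{C_0}{\sqrt{\log K}}\Big)K^{1-\Delta}.\tag{8}$$

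The theorem then follows from the Markov property on the windows $[T-i,T-i+1]$, the inequality $1-\rho\le e^{-\rho}$, and Proposition 9.

**Step 1: survivors make few jumps.** Let $N$ count the jumps of one survivor in the window. Let $A_0$ be the off-diagonal part of $A$, and put $\theta=\min_{u,v}(e^{A_0})_{uv}>0$.

Condition on the two endpoints $u,v$ of the path. The factors $\phi$ in (4) cancel, and the exponential factor lies in $[e^{-\kappa},1]$. Summing over paths gives

$$\mathbb E[\kappa^N\mid u,v]\le\frac{(e^{\kappa A_0})_{uv}}{e^{-\kappa}(e^{A_0})_{uv}}\le\frac{e^{2\kappa}}\theta.$$

By Jensen's inequality,

$$\mathbb EN\le\bar N:=\frac{2\kappa+\log(1/\theta)}{\log\kappa}.\tag{9}$$

**Step 2: colliding versus standing still.** Take a slot $[s,t]$ of length $h$ in the window. Suppose that at time $s$ the survivors occupy a $k$-set $S$ of separation $m$. We claim that

$$\mathbb P(\text{collision in the slot})\ge b(S)\,\kappa^{1-m}\Big(h-\frac{m-1}\kappa\Big)\,\mathbb P(\text{no jump in the slot}).\tag{10}$$

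For $r\in[s,t]$, define the positive function

$$\psi_r(u)=\phi_t(u)\exp\Big(-\int_r^tq(u,r')\,dr'\Big).$$

Take $u,v\in S$ at distance $m$ and a geodesic $u=u_0,\dots,u_m=v$. Consider the event that the survivor at $u$ follows this geodesic, jumping at times $r_1<\dots<r_m$, and that no other jump occurs in the slot. Its path satisfies

$$\int_{r_1}^tq(\xi_r,r)\,dr\le\kappa(r_m-r_1)+\int_{r_1}^tq(v,r)\,dr.$$

By (4), the density of this event, divided by the probability of no jump, is at least

$$\prod_{i=1}^ma(u_{i-1},u_i)\cdot e^{-\kappa(r_m-r_1)}\,\frac{\psi_{r_1}(v)}{\psi_{r_1}(u)}.$$

These events are disjoint for different directed geodesics, and each produces a collision. Fix the jump times and sum over all directed geodesics. By (3), the sum is

$$e^{-\kappa(r_m-r_1)}\sum_{u,v\in S,\ u\ne v}(A^m)_{uv}\frac{\psi_{r_1}(v)}{\psi_{r_1}(u)}\ge b(S)\,e^{-\kappa(r_m-r_1)}.$$

It remains to integrate over the jump times. In terms of the $m-1$ gaps $g_i=r_{i+1}-r_i$, the integral of the exponential is

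$$\int_{[0,\infty)^{m-1}}\Big(h-\sum_ig_i\Big)_+e^{-\kappa\sum_ig_i}\,dg\ \ge\ \kappa^{1-m}\Big(h-\frac{m-1}\kappa\Big).$$

For $m=1$ the integral is read as $h$. This proves (10).

**Step 3: summing over slots.** Split the window into $\nu=\lceil\kappa/\sqrt{\log\kappa}\rceil$ slots of length $h=1/\nu$. There are finitely many $k$-sets $S$, and each has $b(S)>0$ and $\operatorname{sep}(S)\le\Delta$. So for large $\kappa$, the coefficient in (10) is at least

$$\vartheta=\beta_k\kappa^{1-\Delta}(h-\Delta/\kappa)>0$$

for every $S$. Decompose according to the slot of the first collision. The Markov property, (10) and (9) give

$$\rho\ge\vartheta\sum_{l=1}^\nu\mathbb P(\text{no collision before slot }l,\ \text{no jump in slot }l)\ge\vartheta\big(\nu(1-\rho)-k\bar N\big).$$

Equivalently,

$$\rho\ge\beta_k\kappa^{1-\Delta}\Big(1-\frac{\Delta\nu}\kappa\Big)\Big(1-\rho-\frac{k\bar N}\nu\Big).$$

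Both $\nu/\kappa$ and $\bar N/\nu$ are $O(1/\sqrt{\log K})$. If $\rho\ge\beta_kK^{1-\Delta}$, then (8) already holds. Otherwise $\rho=O(1/K)$ because $\Delta\ge2$, and the last display gives (8). ∎

## C Proofs for Secs. 3 and 6

### C.1 Proof of Theorem 3

Theorem 10 (for $\Delta=1$) and Theorem 11 (for $\Delta\ge2$) give $\Gamma_k(K)\ge(\beta_k-o(1))K^{1-\Delta}$. By (2), this also gives the lower bound on $\gamma_k(K)$. Theorem 8 supplies the matching upper bounds, and $\gamma_2=\Gamma_2$. This proves (i) and (ii).

For (iii), Theorem 10 holds with no budget and gives the lower bounds. Both rates are nonincreasing in $K$, so letting $K\to\infty$ in (i) and (ii) gives the upper bounds. ∎

### C.2 Proof of Theorem 4

**Divergent integral.** If $\Delta=1$, apply Theorem 10. Otherwise apply Theorem 11 with $K_i=\max\{K(i),K_0,e^{4C_0^2}\}$. Then $1-C_0/\sqrt{\log K_i}\ge1/2$ and $\sum_iK_i^{1-\Delta}=\infty$. In both cases $\operatorname{Vol}_k(t)\to0$, and (2) gives $\sigma_k/\sigma_1\to0$.

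**Convergent integral.** In this case $\Delta\ge2$ and $K(t)\to\infty$. Take a $k$-set $S$ of separation $\Delta$, and $\psi=\mathbf 1$. For large $J$ and $1\le t\le J^{\Delta-1}$, Proposition 7 gives

$$\big\|e^{t(A-\operatorname{diag}c^J)}-E_S\big\|\le C\big(tJ^{1-\Delta}+J^{-1}\big).\tag{11}$$

Let block $j$ be the union of the intervals $[i,i+1)$ over integers $i\ge0$ with $2^j\le K(i)<2^{j+1}$. Let $t_j$ be its length. By hypothesis, the numbers $\delta_j=C(t_j2^{j(1-\Delta)}+2^{-j})$ are summable over $j\ge0$. Put $\epsilon_j=\exp(\sum_{l\ge j}\delta_l)-1$.

Choose $j_0$ so large that $2^{j_0}>K(0)$, that $\epsilon_{j_0}<1$, and that (11) applies with $J=2^j$ and $1\le t\le t_j$ for all $j\ge j_0$. Let $i_0\ge1$ be the first integer with $K(i_0)\ge2^{j_0}$. On each block $j\ge j_0$, use the rate $c^{2^j}$.

For integers $i>i_0$, let $Q_i$ be $e^{i-i_0}$ times the propagator from $i_0$ to $i$. It is a product with one factor for each nonempty block met, the last of which may be incomplete. The factor for block $j$ is within $\delta_j$ of the orthogonal projection $E_S$. Hence any nonempty product of such factors from distinct blocks $l\ge j$ is within $\epsilon_j$ of $E_S$.

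Since $\epsilon_j\to0$, the sequence $Q_i$ is Cauchy. Its limit $Q$ satisfies $\|Q-E_S\|<1$, so $\operatorname{rank}Q\ge k$. Some $k\times k$ minor of $QRX$ is therefore a nonzero polynomial in $R$. By Proposition 5(iii), we can choose a schedule on $[0,i_0]$ with budget $K(0)$ whose propagator $R$ has $\operatorname{rank}(QRX)\ge k$. Then $e^{i-i_0}H(i)\to QRX$.

Substochastic matrices have norm at most $\sqrt n$. So for $t\in[i,i+1]$,

$$\frac{\sigma_k(t)}{\sigma_1(t)}\ge\frac{\sigma_k(i+1)}{n\,\sigma_1(i)}.$$

The right side is positive for each $i$ and has a positive limit. ∎

### C.3 Proof of Proposition 12

Restarting at a later depth, we may assume that $c$ does not depend on $t$. By reversibility, $A-I-\operatorname{diag}c$ is similar, through a positive diagonal matrix, to a symmetric matrix $B$ with off-diagonal entries $\sqrt{a(u,v)a(v,u)}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues and $\varphi>0$ its Perron vector.

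Scan the nodes in decreasing order of $\varphi$, accepting a node whenever none of its neighbors has been accepted. This produces an independent set $S$. Every $u\in U=\mathcal V\setminus S$ has a neighbor $v\in S$ with $\varphi(v)\ge\varphi(u)$. Therefore

$$(B_{UU}\varphi_U)(u)=\lambda_1\varphi(u)-\sum_{v\in S}B_{uv}\varphi(v)\le(\lambda_1-a_*)\varphi(u).$$

By the Collatz–Wielandt bound, the largest eigenvalue of $B_{UU}$ is at most $\lambda_1-a_*$. Since $|S|\le\alpha(\mathcal G)<k$, Cauchy interlacing gives $\lambda_k\le\lambda_1-a_*$.

Finally, $\sigma_k(t)\le Ce^{\lambda_kt}$. The positive vector in the span of the input gives $\sigma_1(t)\ge C'e^{\lambda_1t}$ with $C'>0$. The claim follows. ∎
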